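# Sharp worst-case rank bounds for a POD a-posteriori stopping test in single-input heat control with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gubisch and Volkwein enlarge a POD Galerkin model until an a-posteriori error estimator falls below a tolerance. We determine how the final rank depends, in the worst case, on the Lavrentiev parameter $\varepsilon$. For the heat equation with one distributed control and snapshots from a constant control, the rank is $O(\varepsilon^{-2})$. An example with fixed data, in which sensor and actuator have opposite signs, attains this order for most $\varepsilon$ in the sense of density. Yet its true error is below the tolerance at a rank independent of $\varepsilon$. In the same example every $\varepsilon$-independent basis needs rank at least $\varepsilon^{-1}/(6\log(1/\varepsilon))$, except for a set of values $1/\varepsilon$ of finite measure. This order is attained as well.

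## 1 Introduction

Lavrentiev regularization replaces a state constraint by a mixed constraint $u_a\le\varepsilon u+\mathcal Iy\le u_b$. If $\mathcal S$ is the control-to-state operator, the substitution $v=\mathcal Fu=\varepsilon u+\mathcal{IS}u$ turns it into a box constraint [12]. Gubisch and Volkwein [5] use this substitution to extend the a-posteriori estimator of [14] for proper orthogonal decomposition (POD) to mixed constraints. Their Algorithm 3 raises the POD rank until the estimator is below a tolerance. Their convergence theorem treats fixed $\varepsilon$ and gives no rate. We ask what rank this algorithm needs as $\varepsilon\to0$.

For one control and snapshots from $u^0\equiv1$ we prove that rank $O(\varepsilon^{-2})$ always suffices. If sensor and actuator have positive inner product, rank $O(\log^2(1/\varepsilon))$ suffices. We then construct a problem on an interval, with sensor equal to minus the actuator, for which the following holds at any fixed tolerance.

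| Quantity to be made small | Basis | Rank |
|---|---|---|
| true error | POD, $u^0\equiv1$ | $O(1)$ |
| estimator | POD, $u^0\equiv1$ | order $\varepsilon^{-2}$ |
| estimator | best $\varepsilon$-independent basis | order $\varepsilon^{-1}/\log(1/\varepsilon)$ |
| estimator | POD and one $\varepsilon$-dependent vector | $O(\log^2(1/\varepsilon))$ |

The upper bounds hold for all small $\varepsilon$ and the lower bounds for most $\varepsilon$ (Definition 2.1). With two controls the rank $\varepsilon^{-2}$ also occurs for nonnegative shape functions: it can be caused by renumbering the sensors.

A-priori POD estimates for control constraints are given in [6]. For later work on POD with state constraints see [1,4]. Two-sided estimators for unconstrained problems appear in [8], and [7] certifies reduced models under Moreau–Yosida regularization with a prescribed parameter. We know of no earlier lower bound on the rank in terms of the regularization parameter.

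The sensitivity of Lavrentiev's method for Volterra equations to the sign of the kernel is classical; see [9]. Root-exponential upper bounds for Gramian eigenvalues are proved in [3,13], and lower bounds for heat Gramians in [11]. These facts do not bound the rank from below, since a Galerkin space could resolve the single unstable direction exceptionally well. Our main new steps are a two-sided estimate for the estimator on general Galerkin spaces (Theorem 3.1) and a lower bound for every POD mode at every frequency (Lemma 4.1).

Section 2 states the problem and the example. Section 3 analyzes the estimator, and Section 4 derives the rank bounds. Two controls are considered in Section 5. Two technical proofs are deferred to the Appendix.

## 2 The optimal control problem

In this section we recall the setting of [5, Section 2.6] with one control.

### 2.1 Problem formulation

Let $\Omega$ be a bounded Lipschitz domain, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $U=L^2(0,T)$. We put $a(\varphi,\psi)=\int_\Omega\nabla\varphi\cdot\nabla\psi$ and $\langle\cdot,\cdot\rangle_V=\langle\cdot,\cdot\rangle_H+a$. The associated operator $A=-\Delta$ has eigenvalues $0<\kappa_1\le\kappa_2\le\dots$ and $H$-orthonormal eigenfunctions $e_n$. The norm of $L^p(0,T)$ is $\|\cdot\|_p$.

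Given an actuator $0\ne\chi\in H$, let $\mathcal Su$ solve $y'+Ay=\chi u$, $y(0)=0$. Let $\varpi\in H$ be the sensor and $\hat y\in C([0,T];H)$ the uncontrolled state. With $y=\hat y+\mathcal Su$ we minimize
$$\frac{\sigma_Q}2\|y-y_Q\|^2_{L^2(0,T;H)}+\frac{\sigma_\Omega}2\|y(T)-y_\Omega\|_H^2+\frac\sigma2\|u\|_2^2$$
subject to $u_a\le\varepsilon u+\langle\varpi,y\rangle_H\le u_b$. Here $\sigma>0$, $\sigma_Q,\sigma_\Omega\ge0$, $0<\varepsilon\le1/2$, and $u_a,u_b\in U$ satisfy $u_a<u_b$ a.e.

### 2.2 The reduced problem and the stopping test

Let $W$ be a finite-dimensional subspace of $V$, or $V$ itself. In the latter case we drop the index $W$. Let $A_W$ be the operator of $a$ on $W$, and $P_W$ the $H$-orthogonal projection onto the closure of $W$. Define
$$z_W(t)=e^{-tA_W}P_W\chi,\qquad \mathcal S_Wu=z_W*u,\qquad \mathcal F_Wu=\varepsilon u+\langle\varpi,\mathcal S_Wu\rangle_H,$$
and $\delta_W=\|z-z_W\|_{L^2(0,T;H)}$. The Neumann series for Volterra operators gives
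$$\|\mathcal F_W^{-1}\|\le\varepsilon^{-1}\exp(T\|\chi\|_H\|\varpi\|_H/\varepsilon).\tag{2.1}$$

Let $\mathcal H_W$ be the self-adjoint operator on $U$ with quadratic form
$$\sigma\|u\|_2^2+\sigma_Q\|\mathcal S_Wu\|_{L^2(0,T;H)}^2+\sigma_\Omega\|(\mathcal S_Wu)(T)\|_H^2.$$
Up to a constant, the cost equals $\frac12\langle\mathcal Hu,u\rangle_U-\langle b,u\rangle_U$ for some $b\in U$. Put $v_{a,b}=u_{a,b}-\langle\varpi,\hat y\rangle_H$. The scheme [5, (4.5)] is the optimality system of
$$\min\ \tfrac12\langle\mathcal H_Wu,u\rangle_U-\langle b,u\rangle_U\quad\text{s.t.}\quad v_a\le\mathcal F_Wu\le v_b.$$
We denote its solution by $\bar u_W$. Let $\mathcal A_a$ and $\mathcal A_b$ be the sets where $\mathcal F_W\bar u_W$ equals $v_a$ and $v_b$. The estimator [5, (4.6)] is $\mathcal E_\varepsilon(W)=\|\mathcal F^\star\zeta\|_2/\sigma$, where
$$\mathcal F^\star\xi=\mathcal H_W\bar u_W-b,\qquad
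\zeta=\begin{cases}-\min(0,\xi)&\text{on }\mathcal A_a,\\-\max(0,\xi)&\text{on }\mathcal A_b,\\-\xi&\text{elsewhere.}\end{cases}\tag{2.2}$$

Fix a tolerance $\tau\in(0,1)$. For spaces $V^1\subset V^2\subset\dots\subset V$ with $\dim V^\ell=\ell$, the *stopping rank* is
$$\ell(\varepsilon)=\inf\{\ell\ge1\mid\mathcal E_\varepsilon(V^\ell)<\tau\}.$$
For POD spaces this is the rank returned by [5, Algorithm 3], if the reduced problems are solved exactly and the rank is not capped. Constants $c,C>0$ may depend on the data and on $\tau$, but never on $\varepsilon$ or $\ell$.

**Definition 2.1** We write $h_1(\varepsilon)\succeq h_2(\varepsilon)$, and call this a lower bound *for most $\varepsilon$*, if for every $\eta>0$ there is $c>0$ such that
$$\{\rho\in[R,2R]\mid h_1(1/\rho)<c\,h_2(1/\rho)\}$$
has outer Lebesgue measure at most $\eta R$ for all large $R$.

### 2.3 A minimum energy problem

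**Example 2.1** Let $\|\chi\|_H=1$, $\varpi=-\chi$, $T=9$, $\hat y=0$, $\sigma=1$ and $\sigma_Q=\sigma_\Omega=0$. Let $u_a=-8$ and $u_b=-\beta$, where
$$\beta=2\text{ on }I_1=[1,2],\qquad\beta=3\text{ on }I_2=[7,8],\qquad\beta=-1\text{ elsewhere}.$$
With $k_W=\langle z_W,\chi\rangle_H$ and $K_Wu=k_W*u$ we have $\mathcal F_W=\varepsilon-K_W$. The reduced problem becomes
$$\min\ \tfrac12\|u\|_2^2\quad\text{s.t.}\quad\beta\le K_Wu-\varepsilon u\le8.$$
The *interval case* is $\Omega=(0,1)$, $\chi\equiv1$. There $\kappa_n=\pi^2n^2$, and $\langle\chi,e_n\rangle_H^2=8/\kappa_n$ for odd $n$. ◊

## 3 A-posteriori error analysis

We first bound the estimator for general data and then turn to Example 2.1.

### 3.1 A general upper bound

**Proposition 3.1** *For every $W$ we have $\mathcal E_\varepsilon(W)\le e^{C/\varepsilon}\delta_W$. If $\langle\chi,\varpi\rangle_H>0$ and $\delta_W\le c\varepsilon$, then $\mathcal E_\varepsilon(W)\le C\varepsilon^{-3}\delta_W$. The constants do not depend on $W$.*

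*Proof.* Let $N\ge1$ bound $\|\mathcal F^{-1}\|$ and $\|\mathcal F_W^{-1}\|$. The constraints give $\|\bar u_W\|_2\le CN$. Hence $\xi_W=\mathcal F_W^{-\star}(\mathcal H_W\bar u_W-b)$ has norm at most $CN^2$. By optimality, $\xi_W\ge0$ on $\mathcal A_a$, $\xi_W\le0$ on $\mathcal A_b$, and $\xi_W=0$ elsewhere. Therefore
$$|\zeta|\le|\xi-\xi_W|,\qquad\xi-\xi_W=\mathcal F^{-\star}(\mathcal F_W-\mathcal F)^\star\xi_W.\tag{3.1}$$
As $\|\mathcal F_W-\mathcal F\|\le C\delta_W$, we get $\mathcal E_\varepsilon(W)\le CN^3\delta_W$. The first claim follows from (2.1).

Next, $s\langle(s+A)^{-1}\chi,\varpi\rangle_H\to\langle\chi,\varpi\rangle_H$ uniformly as $|s|\to\infty$ in $\operatorname{Re}s>0$. If the limit is positive, then $|\arg\langle(s+A)^{-1}\chi,\varpi\rangle_H|\le3\pi/4$ on some half-plane $\operatorname{Re}s\ge s_1>0$. There the Laplace symbol of $\mathcal F$ has modulus at least $\varepsilon/\sqrt2$. Plancherel's theorem gives $\|\mathcal F^{-1}\|\le\sqrt2e^{s_1T}/\varepsilon$. For $\delta_W\le c\varepsilon$ a Neumann series shows that we can take $N=C/\varepsilon$. ∎

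### 3.2 A two-sided estimate for Example 2.1

Fix $\varphi_\circ\in V$ with $\langle\varphi_\circ,\chi\rangle_H\ne0$. Let $\mathfrak W$ consist of those $W$ that contain $\varphi_\circ$ or are $H$-orthogonal to $\chi$. Any given nested sequence lies entirely in $\mathfrak W$ for a suitable $\varphi_\circ$. In this subsection the constants, including the bound for "small $\varepsilon$", may depend on $\varphi_\circ$ but not on $W\in\mathfrak W$.

The next lemma, proved in the Appendix, shows that both time windows carry multiplier mass, however poor the space is.

**Lemma 3.1** *Let $W\in\mathfrak W$ and let $\varepsilon$ be small. Up to null sets, $\mathcal A_a=\emptyset$ and $\mathcal A_b\subset I_1\cup I_2$. Moreover, $\bar u_W=K_W^\star\mu_W-\varepsilon\mu_W$, where $\mu_W$ vanishes outside $\mathcal A_b$ and*
$$0\le\mu_W\le4\varepsilon^{-2},\qquad\int_{I_i}\mu_W\,\mathrm dt\ge\frac1{18}\quad(i=1,2).$$
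*If $\varphi_\circ\in W$, then also $k_W\ge c_0>0$ on $[0,T]$ and $\|\mu_W\|_1+\|\bar u_W\|_2\le C$.*

Put $r(s)=(s+A)^{-1}\chi$. For $s\ge1$ the Laplace transform of $k_W$ is
$$G_W(s)=\max_{\varphi\in W}\big(2\langle\chi,\varphi\rangle_H-s\|\varphi\|_H^2-a(\varphi,\varphi)\big).\tag{3.2}$$
Thus $D_W(s)=G(s)-G_W(s)$ is the squared distance from $r(s)$ to $W$ in the energy norm of $s+A$. In particular,
$$\operatorname{dist}_V(r(s),W)^2\le D_W(s)\le s\operatorname{dist}_V(r(s),W)^2.\tag{3.3}$$

The function $G$ decreases strictly, $G(s)\le1/s$, and $sr(s)\to\chi$ in $H$ as $s\to\infty$. For small $\varepsilon$ there is therefore a unique $s_\varepsilon\ge1$ with $G(s_\varepsilon)=\varepsilon$. With $\gamma(s)=G(s)^2/\|r(s)\|_H^2$ we have, for small $\varepsilon$ and large $s$,
$$\tfrac9{10}\le\varepsilon s_\varepsilon\le1,\qquad(1/G)'(s)=1/\gamma(s)\in[1,2].\tag{3.4}$$

**Theorem 3.1** *In Example 2.1 let $W\in\mathfrak W$, let $\varepsilon$ be small, and put $s=s_\varepsilon$, $D=D_W(s)$.*

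1) *We have*
$$cDe^{5s}-C\varepsilon^{-4}\le\mathcal E_\varepsilon(W)\le C\varepsilon^{-4}\big(De^{8s}+\delta_W+e^{-s}\big).$$
2) *The admissible control $\tilde u_W=\mathcal F^{-1}\mathcal F_W\bar u_W$ satisfies $\|\bar u-\tilde u_W\|_2\ge cDe^{5s}-C\varepsilon^{-4}$.*
3) *If $\varphi_\circ\in W$, then $\|\bar u-\bar u_W\|_2^2\le C\delta_W$.*

*Proof.* 1) The equation $\mathcal Fu=v$ is equivalent to
$$u=\varepsilon^{-1}(v+\langle y,\chi\rangle_H),\qquad y'+A^\varepsilon y=\varepsilon^{-1}\chi v,\qquad y(0)=0,$$
where $A^\varepsilon=A-\varepsilon^{-1}\langle\cdot,\chi\rangle_H\chi$ is self-adjoint. We have $A^\varepsilon r(s)=-sr(s)$. This is the only negative eigenvalue and it is simple, because the form of $A^\varepsilon$ is positive on $V\cap\chi^\perp$. Hence $\langle e^{-tA^\varepsilon}\chi,\chi\rangle_H=\gamma e^{st}+h(t)$ with $\gamma=\gamma(s)$ and $0\le h\le1$. Taking adjoints,
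$$(\mathcal F^{-\star}d)(t)=\frac{d(t)}\varepsilon+\frac1{\varepsilon^2}\int_t^T\big(\gamma e^{s(t'-t)}+h(t'-t)\big)d(t')\,\mathrm dt'.$$
Since $e^{s(t'-t)}\le1$ for $t'\le t$, this implies
$$\Big|(\mathcal F^{-\star}d)(t)-\frac\gamma{\varepsilon^2}e^{-st}\int_0^Te^{st'}d(t')\,\mathrm dt'\Big|\le\frac C{\varepsilon^2}\|d\|_\infty.\tag{3.5}$$

Write $\mu=\mu_W$, $\nu=-\xi$ and $d=(K-K_W)^\star\mu$. Lemma 3.1 gives $\xi_W=-\mu$, so $\nu-\mu=\mathcal F^{-\star}d$ by (3.1). Moreover, $\|d\|_\infty\le C\varepsilon^{-2}\delta_W$. With $M=\int_0^Te^{st}\mu\,\mathrm dt$, Fubini's theorem yields
$$\int_0^Te^{st}d(t)\,\mathrm dt=DM-\int_0^8\mu(t)\int_t^\infty(k-k_W)(x)e^{-s(x-t)}\,\mathrm dx\,\mathrm dt.$$
Split the inner integral at $x=9$. As $|k-k_W|\le1$, its modulus is at most $3\delta_W+e^{-s}$. Thus (3.5) gives
$$\big|\nu(t)-\mu(t)-\gamma\varepsilon^{-2}DMe^{-st}\big|\le C\varepsilon^{-4}(\delta_W+e^{-s}).\tag{3.6}$$
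By Lemma 3.1, $e^{7s}/18\le M\le8\varepsilon^{-2}e^{8s}$. The upper bound now follows from $|\zeta|\le|\nu-\mu|$.

For the lower bound write $\zeta=\nu-\tilde\mu$ with $\tilde\mu=\max(0,\nu)\mathbf 1_{\mathcal A_b}$. On $\mathcal A_b$ we have $K1-\varepsilon\ge c_0/2$, and $\|\bar u_W\|_\infty\le C\varepsilon^{-2}$. Testing with the constant function $1$ gives
$$3\mathcal E_\varepsilon(W)\ge\langle\tilde\mu,K1-\varepsilon\rangle_U-\langle\bar u_W,1\rangle_U\ge\frac{c_0}2\|\tilde\mu\|_1-C\varepsilon^{-2}.$$
The set $B=\{t\in I_1\mid\mu(t)>0\}\subset\mathcal A_b$ has measure between $\varepsilon^2/72$ and $1$. On it $e^{-st}\ge e^{-2s}$. From (3.6) and $\delta_W\le6$ we obtain
$$\|\tilde\mu\|_1\ge\int_B\nu\,\mathrm dt\ge cDe^{5s}-C\varepsilon^{-4}.$$

2) Let $\mathcal Lu=s\int_0^Te^{-st}u\,\mathrm dt$. Since $0\le k_W\le1$,
$$|\mathcal L\mathcal F_Wu-(\varepsilon-G_W(s))\mathcal Lu|\le e^{-9s}\|u\|_1.$$
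Applying this to both sides of $\mathcal F\tilde u_W=\mathcal F_W\bar u_W$ gives
$$\|\tilde u_W\|_1+\|\bar u_W\|_1\ge De^{9s}|\mathcal L\bar u_W|.$$
If $\varphi_\circ\in W$, then $\bar u_W\ge c_0/18$ on $[0,1)$ and $\bar u_W\ge-4/\varepsilon$ elsewhere, so $\mathcal L\bar u_W\ge c$. If $W\perp\chi$, then $\bar u_W=-\max(0,\beta)/\varepsilon$, so $|\mathcal L\bar u_W|\ge e^{-s}$. As $\|\bar u\|_2\le C$ and $\|\bar u_W\|_1\le C\varepsilon^{-2}$, the claim follows in both cases.

3) This is the usual multiplier argument. Let $\mu_V$ be the multiplier of the full problem. Complementarity and feasibility give
$$\|\bar u-\bar u_W\|_2^2\le\langle\mu_V,(K_W-K)\bar u_W\rangle_U+\langle\mu_W,(K-K_W)\bar u\rangle_U.$$
Now use $\|(K-K_W)u\|_\infty\le\delta_W\|u\|_2$ and Lemma 3.1. ∎

**Corollary 3.1** *In Example 2.1 let the nested spaces $V^\ell$ be independent of $\varepsilon$. For all large $R$ and all $L\ge1$, the set $\{\rho\in[R,2R]\mid\ell(1/\rho)\le L\}$ has outer measure at most twice the measure of*
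$$Z(R,L)=\{s\in[R/2,2R]\mid\operatorname{dist}_V(r(s),V^L)\le e^{-2R}\}.$$

*Proof.* Let $\varepsilon=1/\rho$ and $\mathcal E_\varepsilon(V^\ell)<\tau$ with $\ell\le L$. Theorem 3.1 and (3.4) give $D_{V^\ell}(s_\varepsilon)\le e^{-4\rho}$. Hence $s_\varepsilon\in Z(R,L)$ by (3.3). Finally, $\rho=1/G(s_\varepsilon)$, and $1/G$ has Lipschitz constant at most $2$ on $[R/2,2R]$. ∎

## 4 Rank bounds for the Galerkin approximation

In this section we estimate the stopping rank, first for POD and then for arbitrary bases.

### 4.1 Proper orthogonal decomposition

Fix an initial control $0\ne u^0\in U$, independent of $\varepsilon$. Algorithm 3 of [5] uses the snapshots $w_1=\mathcal Su^0$ and $w_2$, where
$$-w_2'+Aw_2=-\sigma_Qw_1,\qquad w_2(T)=-\sigma_\Omega w_1(T).$$
In Example 2.1 we have $w_2=0$. Let $\lambda_1\ge\lambda_2\ge\dots$ and $\psi_1,\psi_2,\dots$ be the eigenvalues and $V$-orthonormal eigenfunctions of
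$$\mathcal R\psi=\sum_{i=1}^2\int_0^T\langle w_i,\psi\rangle_Vw_i\,\mathrm dt.$$
The POD spaces are $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. We set $\lambda_\infty=0$.

The following estimates, which are in the spirit of [3,11,13], are proved in the Appendix.

**Proposition 4.1** *Let $u^0\equiv1$.*

1) *For any data as in Section 2.1 and every $W\supset V^\ell$ we have $\delta_W\le Ce^{-c\sqrt\ell}$.*
2) *In the interval case of Example 2.1 we have $\lambda_\ell\ge e^{-C\sqrt\ell}$.*

The next lemma limits the accuracy that POD can have at a single frequency. Inner products are extended complex-linearly in the first argument.

**Lemma 4.1** *Let $w_2=0$ and let $u^0\ne0$ be arbitrary. There is $c>0$ such that*
$$|\langle r(i\omega),\psi_j\rangle_V|\ge\frac{c\,\lambda_j^{3/2}}{1+|\omega|}\qquad\text{for all }j\ge1,\ \omega\in\mathbb R.$$

*Proof.* Write $\psi=\psi_j$, $\lambda=\lambda_j$, $y=w_1$, and assume $\lambda>0$. By parabolic regularity, $y',Ay\in L^2(0,T;H)$. Put
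$$f=\langle y,\psi\rangle_V,\qquad\alpha=\langle(i\omega+A)^{-1}y,\psi\rangle_V,\qquad g=\langle r(i\omega),\psi\rangle_V.$$
The state equation gives $\alpha'=i\omega\alpha-f+gu^0$ and $\alpha(0)=0$. We multiply by the conjugate of $\alpha$, integrate, and take real parts:
$$\tfrac12|\alpha(T)|^2+\operatorname{Re}\int_0^Tf\alpha\,\mathrm dt\le|g|\,\|u^0\|_2\|\alpha\|_2.\tag{4.1}$$
The numbers $p_n=(1+\kappa_n)\langle\psi,e_n\rangle_H^2$ sum to one. Let $E=\sum_np_n\kappa_n/(\kappa_n^2+\omega^2)$. Since $\int_0^Tfy\,\mathrm dt=\lambda\psi$, the second term in (4.1) equals $\lambda E$. Also
$$\|\alpha\|_2\le\|y\|_{L^2(0,T;V)}\|(i\omega+A)^{-1}\psi\|_V\le C\sqrt E.$$
Hence $|g|\ge c\lambda\sqrt E$.

It remains to bound $E$ from below. From $\|f\|_2^2=\lambda$ and $\lambda A\psi=\int_0^TfAy\,\mathrm dt$ we get $\|A\psi\|_H^2\le C/\lambda$. Thus $\sum_np_n\kappa_n\le C/\lambda$. The Cauchy–Schwarz inequality and $\lambda\le\lambda_1$ give
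$$1\le E\sum_np_n(\kappa_n+\omega^2/\kappa_n)\le CE(1+\omega^2)/\lambda.\qquad∎$$

### 4.2 The stopping rank for POD

**Theorem 4.1** *Let $V^\ell$ be the POD spaces.*

1) *For any data as in Section 2.1 and $u^0\equiv1$ we have $\ell(\varepsilon)\le C\varepsilon^{-2}$. If moreover $\langle\chi,\varpi\rangle_H>0$, then $\ell(\varepsilon)\le C\log^2(1/\varepsilon)$.*
2) *In Example 2.1, for any $\Omega$, $\chi$ and fixed $u^0\ne0$, we have $\log(1/\lambda_{\ell(\varepsilon)+1})\succeq\varepsilon^{-1}$.*
3) *In the interval case with $u^0\equiv1$ we have $\ell(\varepsilon)\succeq\varepsilon^{-2}$. In contrast, there are $\ell_0$ and $\varepsilon_0>0$ such that*
$$\|\bar u-\bar u_{V^\ell}\|_2\le Ce^{-c\sqrt\ell}\qquad\text{for all }\ell\ge\ell_0,\ \varepsilon\le\varepsilon_0.$$

*Proof.* 1) Combine Propositions 3.1 and 4.1.

2) Fix $\theta>0$. For large $R$ let $L$ be the largest index with $\lambda_L\ge e^{-\theta R}$. The function $g(s)=\langle r(s),\psi_L\rangle_V$ is holomorphic near the closed sector $0\le\arg s\le3\pi/4$. There $|s+\kappa_n|\ge\kappa_n/\sqrt2$, so $|g|\le C_0$ with $C_0\ge1$ independent of $L$.

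The function $\Phi=\log(C_0/|g|)$ is nonnegative and superharmonic. Hence $\Phi(iR)$ is at least the integral of its boundary values against harmonic measure. The map $s\mapsto(s/R)^{4/3}$ takes the sector onto the upper half-plane and $iR$ to $e^{2\pi i/3}$. By the Poisson formula, harmonic measure at $iR$ has density at least $1/(C_1R)$ on $[R/2,2R]$, with an absolute constant $C_1$. For large $R$, Lemma 4.1 therefore gives
$$\int_{R/2}^{2R}\Phi(s)\,\mathrm ds\le C_1R\,\Phi(iR)\le2C_1\theta R^2.$$

Suppose $L\ge2$. For $s>0$ we have $|g(s)|\le\operatorname{dist}_V(r(s),V^{L-1})$. Thus $\Phi\ge2R$ on $Z(R,L-1)$, and this set has measure at most $C_1\theta R$. By Corollary 3.1, $\ell(1/\rho)\ge L$ for all $\rho\in[R,2R]$ outside a set of measure at most $2C_1\theta R$. For $L=1$ this is trivial. For these $\rho$,
$$\lambda_{\ell(1/\rho)+1}<e^{-\theta R}\le e^{-\theta\rho/2}.$$
Given $\eta$, choose $\theta=\eta/(2C_1)$.

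3) The first claim follows from 2) and Proposition 4.1, part 2). Since $\delta_{V^\ell}\to0$, some $\psi_{\ell_0}$ is not $H$-orthogonal to $\chi$. Take it as $\varphi_\circ$, and combine Theorem 3.1, part 3), with Proposition 4.1, part 1). ∎

### 4.3 Arbitrary bases

We use the Remez inequality [2] in the following form. If $p$ is a real polynomial of degree at most $L$ and $Z$ is a subset of positive measure of a compact interval $I$, then $\max_I|p|\le(4|I|/|Z|)^L\sup_Z|p|$.

**Theorem 4.2** *Consider the interval case of Example 2.1.*

1) *For every $\varepsilon$-independent nested sequence $V^\ell$ there is a set of finite measure such that, for $1/\varepsilon$ outside it,*
$$\ell(\varepsilon)\ge\frac1{6\,\varepsilon\log(1/\varepsilon)}.$$
2) *Some $\varepsilon$-independent nested sequence has $\ell(\varepsilon)\le21/(\varepsilon\log(1/\varepsilon))$ for all small $\varepsilon$.*
3) *If $r(s_\varepsilon)$ is placed in front of the POD basis for $u^0\equiv1$, then $\ell(\varepsilon)\le C\log^2(1/\varepsilon)$ for all small $\varepsilon$.*

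*Proof.* 1) Let $R$ be large and $L=\lfloor R/(3\log R)\rfloor$. Then $I=[-\kappa_{2L+1},2R]$ has length at most $R^2$. Choose $\psi\in\operatorname{span}\{e_1,e_3,\dots,e_{2L+1}\}$ with $\|\psi\|_H=1$ that is $H$-orthogonal to $V^L$. For $s>0$,
$$\operatorname{dist}_V(r(s),V^L)\ge|\langle r(s),\psi\rangle_H|=\frac{|p(s)|}{\prod_{j=0}^L(s+\kappa_{2j+1})}$$
with a polynomial $p$ of degree at most $L$. Hence $|p|\le R^{2L+2}e^{-2R}$ on $Z(R,L)$.

Distinct eigenvalues differ by more than one. So for some odd $n\le2L+1$,
$$|p(-\kappa_n)|\ge|\langle\psi,e_n\rangle_H\langle\chi,e_n\rangle_H|\ge R^{-2}.$$
If $|Z(R,L)|\ge1/R$, the Remez inequality gives
$$R^{-2}\le(4R^3)^LR^{2L+2}e^{-2R}=e^{-R/3+o(R)},$$
which is false for large $R$. By Corollary 3.1, $\ell(1/\rho)\ge L+1\ge\rho/(6\log\rho)$ on $[R,2R]$ outside a set of measure at most $2/R$. Now sum over $R=2^j$.

2) Let $q_j(x)=4^{-j}-(x-\frac12)^{2j}$, so that $q_j\in V$ and $\|q_j\|_V\le2$. We use the basis $\psi_1,q_1,\psi_2,q_2,\dots$, with the POD modes for $u^0\equiv1$ and dependent vectors omitted. Solving $sr-r''=1$ with zero boundary values gives
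$$r(s)=\frac1{s\cosh(\sqrt s/2)}\sum_{j\ge1}\frac{s^j}{(2j)!}\,q_j.$$
Let $s=s_\varepsilon$, $n=\lceil10s/\log s\rceil$ and $W=\operatorname{span}\{\psi_j,q_j\mid j\le n\}$. For $j>n$ and large $s$ we have $s^j/(2j)!\le(2s/n^2)^j\le s^{-j/2}$. Hence $\operatorname{dist}_V(r(s),W)\le2e^{-5s}/s$, and (3.3) gives $D_W(s)\le e^{-10s}$. By Theorem 3.1 and Proposition 4.1,
$$\mathcal E_\varepsilon(W)\le C\varepsilon^{-4}(e^{-s}+e^{-c\sqrt n})\to0\qquad(\varepsilon\to0).$$
Finally, $\dim W\le2n$ and $s\le1/\varepsilon$.

3) For $W=\operatorname{span}\{r(s_\varepsilon),\psi_1,\dots,\psi_n\}$ with $n\ge\ell_0$ we have $D_W(s_\varepsilon)=0$ and $\psi_{\ell_0}\in W$. The last upper bound for $\mathcal E_\varepsilon(W)$ therefore holds again. It is below $\tau$ for $n=\lceil C\log^2(1/\varepsilon)\rceil$ and small $\varepsilon$. ∎

**Remark 4.1** Theorem 3.1 of [5] is stated for admissible controls, and $\bar u_W$ need not be admissible. One may therefore prefer to certify $\tilde u_W=\mathcal F^{-1}\mathcal F_W\bar u_W$. By Theorem 3.1, part 2), Corollary 3.1 remains true if $\mathcal E_\varepsilon(W)$ is replaced by the true error $\|\bar u-\tilde u_W\|_2$. Hence the lower bounds of Theorems 4.1 and 4.2 hold for *every* reliable estimator of that error. ◊

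## 5 An example with two controls

We show that negative shape functions are not needed. Let $\Omega=(0,2)$, $\chi_1=\mathbf 1_{(0,1)}$ and $\chi_2=\mathbf 1_{(1,2)}$, which is the geometry of [5, Run 5.1] with $m=2$. Let $T=9$ and
$$y'+Ay=\chi_1u_1+\chi_2u_2,\qquad y(0)=0,\qquad y_i=\langle\chi_i,y\rangle_H.$$
We minimize $\frac12(\|u_1\|_2^2+\|u_2\|_2^2)$ subject to $\beta\le y_1\le8$ and $-8\le y_2\le-\beta$. Depending on how the two constraints are numbered, the regularization of [5] replaces $(y_1,y_2)$ by
$$\text{(i)}\ \ (y_1+\varepsilon u_1,\ y_2+\varepsilon u_2)\qquad\text{or}\qquad\text{(ii)}\ \ (y_1+\varepsilon u_2,\ y_2+\varepsilon u_1).$$
Formula (2.2) is applied componentwise.

**Corollary 5.1** *For POD with $u^0\equiv(1,-1)$, the stopping rank is $O(\log^2(1/\varepsilon))$ in case (i). In case (ii) it satisfies $\ell(\varepsilon)\le C\varepsilon^{-2}$ and $\ell(\varepsilon)\succeq\varepsilon^{-2}$.*

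*Proof.* The snapshots are odd about $x=1$. So the POD spaces are the odd extensions of those of the interval case. The reduced problems are invariant under $(u_1,u_2)\mapsto(-u_2,-u_1)$, and by uniqueness their solutions have the form $(u,-u)$. Since $\mathcal F$ commutes with this involution, $\xi$ and $\zeta$ have the same form. The estimator is therefore $\sqrt2$ times that of a scalar problem on $(0,1)$. In case (i) this problem has $\varpi=\chi\equiv1$. In case (ii) it is the interval case of Example 2.1. Apply Theorem 4.1 with tolerance $\tau/\sqrt2$. ∎

**Remark 5.1** The experiments in [5] use the numbering (i), so our lower bounds do not explain the overestimation reported there. They also do not cover bases that depend on $\varepsilon$, such as those of [5, Algorithm 4]. Theorem 4.2, part 3), shows that some restriction of this kind is necessary. ◊

## Appendix

### Proof of Lemma 3.1

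If $W\perp\chi$, then $K_W=0$ and the claims hold with $\mu_W=\max(0,\beta)/\varepsilon^2$. So let $\varphi_\circ\in W$.

*Uniform bounds.* We have $k_W(t)=\int e^{-tx}\,\mathrm dm(x)$ for a positive measure $m$ on $(0,\infty)$ of mass at most one. By (3.2),
$$\int\frac{\mathrm dm(x)}{1+x}=G_W(1)\ge g_0:=\frac{\langle\chi,\varphi_\circ\rangle_H^2}{\|\varphi_\circ\|_V^2}.$$
Thus $m((0,2/g_0])\ge g_0/2$, and $k_W\ge c_0:=\frac12g_0e^{-2T/g_0}$ on $[0,T]$.

Consider the relaxed problem in which only $v:=K_Wu-\varepsilon u\ge\beta$ on $I_1\cup I_2$ is required. Since $\mathcal F_W$ is invertible, we may use $v$ as the variable. The solution therefore has the form $u=K_W^\star\mu-\varepsilon\mu$, where $0\le\mu\in U$ vanishes outside $I_1\cup I_2$ and $\mu(v-\beta)=0$. For $\varepsilon\le c_0/2$ the constant control $6/c_0$ is feasible. Hence
$$2\|\mu\|_1\le\langle\mu,\beta\rangle_U=\|u\|_2^2\le C.$$
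Put $\Gamma=K_WK_W^\star$. Then $v=\Gamma\mu+\varepsilon^2\mu-\varepsilon(K_W+K_W^\star)\mu$, and $0\le(K_W+K_W^\star)\mu\le\|\mu\|_1$. For small $\varepsilon$ we conclude
$$v\le\Gamma\mu+\varepsilon^2\mu\le v+\tfrac12.\tag{A.1}$$
In particular, $v\ge-1/2$ and $\mu\le4\varepsilon^{-2}$.

*The omitted constraints are inactive.* The operator $\Gamma$ has the continuous kernel
$$\Gamma(t,t')=\int_0^{\min(t,t')}k_W(x)\,k_W(x+|t-t'|)\,\mathrm dx\in[0,\min(t,t')].$$
By (A.1) and continuity, $\Gamma\mu\le7/2$ on the support of $\mu$, and $\Gamma\mu\le5/2$ on its part in $I_1$.

As a function of $t$, the kernel is nondecreasing for $t\le t'$ and nonincreasing for $t\ge t'$. We argue as in Ugaheri's maximum principle; see [10]. Given $t$, split $\mu$ into its parts to the left and to the right of $t$. The potential of each part at $t$ is at most its value at the nearest support point on that side. Hence $\Gamma\mu\le7$ everywhere, and $v\le7$. So $u=\bar u_W$, and the active sets are as claimed.

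*Mass in $I_2$.* Let $\mu_i=\mu\mathbf 1_{I_i}$. The same monotonicity gives $\Gamma\mu_1\le5/2$ on $I_2$. By (A.1), $\Gamma\mu_2+\varepsilon^2\mu_2\ge1/2$ on $I_2$. Integration over $I_2$ yields $9\|\mu_2\|_1\ge1/2$.

*Mass in $I_1$.* The function $w=K_W^\star\mu_2\ge0$ is nondecreasing on $[0,7]$, and
$$\|w\|_2^2=\langle\mu_2,\Gamma\mu_2\rangle_U\le\tfrac72\|\mu_2\|_1.$$
Let $\theta=\int_0^2k_W\,\mathrm dt$. Then $\Gamma\mu_2=K_Ww\le\theta w(2)$ on $I_1$, and $\int_5^8w\,\mathrm dt\ge\theta\|\mu_2\|_1$ by Fubini's theorem. For $t\in I_1$ it follows that
$$\|\mu_2\|_1(\Gamma\mu_2)(t)\le w(2)\int_5^8w\,\mathrm dt'\le\|w\|_{L^2(2,5)}\|w\|_{L^2(5,8)}\le\tfrac12\|w\|_2^2\le\tfrac74\|\mu_2\|_1.$$
By (A.1), $\Gamma\mu_1+\varepsilon^2\mu_1\ge1/4$ on $I_1$. Integration over $I_1$ yields $3\|\mu_1\|_1\ge1/4$. ∎

### Proof of Proposition 4.1

1) We have $w_i(t)=\phi_i(t,A)\chi$, where
$$\phi_1(t,x)=\frac{1-e^{-tx}}x,\qquad\phi_2(t,x)=-\sigma_\Omega e^{-(T-t)x}\phi_1(T,x)-\sigma_Q\int_t^Te^{-(t'-t)x}\phi_1(t',x)\,\mathrm dt'.$$
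Both functions are holomorphic in $\operatorname{Re}x>0$ and bounded there by $C/|x|$, uniformly in $t$.

Let $x_j=2^j\kappa_1$. On $[x_j,2x_j)$, $0\le j<n$, replace $\phi_i(t,\cdot)$ by its Taylor polynomial of degree $n-1$ at $3x_j/2$. Cauchy's estimate on the disc of radius $x_j$ bounds the error by $C2^{-n}/x_j$. On $[x_n,\infty)$ replace $\phi_i$ by zero. This approximates every snapshot, with $V$-error at most $C2^{-n/2}$, from one space of dimension at most $n^2$. By the optimality of POD,
$$\Lambda_\ell:=\sum_{j>\ell}\lambda_j\le Ce^{-c\sqrt\ell}.$$

Let $\vartheta=(\mathcal S-\mathcal S_W)1$. Then $\vartheta'=z-z_W$, $\|\vartheta'\|_H\le C$ and $\|\vartheta''(t)\|_H\le C/t$. Let $\varrho$ be the error of the $V$-orthogonal projection of $w_1$ onto $V^\ell$. Since $\vartheta-\varrho$ takes values in $W$, Galerkin orthogonality gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\vartheta\|_H^2=\langle\vartheta',\varrho\rangle_H+a(\vartheta,\varrho)-a(\vartheta,\vartheta)\le C\|\varrho\|_V+\tfrac14\|\varrho\|_V^2.$$
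Hence $\sup_t\|\vartheta\|_H\le C\Lambda_\ell^{1/4}$. For $0<h\le T$, integration by parts on $[h,T]$ yields
$$\delta_W^2=\int_0^T\|\vartheta'\|_H^2\,\mathrm dt\le C\big(h+\Lambda_\ell^{1/4}/h\big).$$
Choose $h=Te^{-c'\sqrt\ell}$ with small $c'>0$.

2) By monotonicity it suffices to treat large $\ell$. Put $h=\ell^{-1/2}$ and $x_0=\ell^2$. For $1\le j\le\ell$ choose an odd $n_j$ with
$$x_j:=x_0+\kappa_{n_j}\in[x_0e^{2jh},x_0e^{(2j+1)h}].$$
This is possible because the permitted interval for $\pi n_j$ has length at least $\ell h/2\ge2\pi$. Then $x_j/x_i\ge e^{(j-i)h}$ for $j>i\ge0$, and $x_\ell\le\ell^2e^{3\sqrt\ell}$.

By the classical Müntz distance formula [2], the distance in $L^2(0,\infty)$ from $e^{-x_jt}$ to the span of the other $e^{-x_it}$, $0\le i\le\ell$, equals
$$\frac1{\sqrt{2x_j}}\prod_{i\ne j}\frac{|x_j-x_i|}{x_j+x_i}\ge\frac1{\sqrt{2x_\ell}}\prod_{n\ge1}\tanh^2\frac{nh}2\ge e^{-C\sqrt\ell}.$$
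The last step uses that $-\log\tanh(x/2)$ is decreasing and integrable on $(0,\infty)$.

Let $\psi\in\operatorname{span}\{e_{n_1},\dots,e_{n_\ell}\}$ with $\|\psi\|_V=1$. Then
$$f(t):=\langle w_1(t),\psi\rangle_V=\sum_{j=1}^\ell d_j(1-e^{-\kappa_{n_j}t}),\qquad d_j^2=\frac{8(1+\kappa_{n_j})^2}{\kappa_{n_j}^3}\langle\psi,e_{n_j}\rangle_H^2,$$
so $d:=\max_j|d_j|\ge\ell^{-1/2}/x_\ell$. Extend $f$ to $t>T$ by this sum. The function $e^{-x_0t}f$ has norm at least $de^{-C\sqrt\ell}$ in $L^2(0,\infty)$, and norm at most $\ell de^{-T\ell^2}$ in $L^2(T,\infty)$. For large $\ell$ we obtain $\langle\mathcal R\psi,\psi\rangle_V=\|f\|_2^2\ge e^{-C'\sqrt\ell}$. The min-max principle gives the claim. ∎

## References

1. S. Banholzer, D. Beermann, L. Mechelli, and S. Volkwein. POD suboptimal control of evolution problems: theory and applications. arXiv:2404.07015, 2024.
2. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.
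3. L. Grubišić and D. Kressner. On the eigenvalue decay of solutions to operator Lyapunov equations. *Systems & Control Letters*, 73:42–47, 2014.
4. M. Gubisch. *Model order reduction techniques for the optimal control of parabolic partial differential equations with control and state constraints.* Dissertation, Universität Konstanz, 2016.
5. M. Gubisch and S. Volkwein. POD a-posteriori error analysis for optimal control problems with mixed control-state constraints. *Computational Optimization and Applications*, 58:619–644, 2014. Numbering refers to Konstanzer Schriften in Mathematik 314, 2013.
6. M. Hinze and S. Volkwein. Error estimates for abstract linear-quadratic optimal control problems using proper orthogonal decomposition. *Computational Optimization and Applications*, 39:319–345, 2008.
7. M. Kartmann, M. Manucci, B. Unger, and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.
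8. M. Kartmann and S. Volkwein. Optimality-based control space reduction for high-dimensional control spaces. arXiv:2510.14479, 2025.
9. P. K. Lamm. A survey of regularization methods for first-kind Volterra equations. In *Surveys on Solution Methods for Inverse Problems.* Springer, 2000.
10. N. S. Landkof. *Foundations of Modern Potential Theory.* Springer, 1972.
11. M. Lazar and E. Zuazua. Eigenvalue bounds for the Gramian operator of the heat equation. *Automatica*, 2024.
12. C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optimization Methods and Software*, 22:871–899, 2007.
13. M. R. Opmeer. Decay of singular values of the Gramians of infinite-dimensional systems. In *Proceedings of the European Control Conference*, pages 1183–1188, 2015.
14. F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Computational Optimization and Applications*, 44:83–115, 2009.
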